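# COUNTEREXAMPLES AND CORRECTED EXISTENCE RESULTS FOR SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The main existence theorem of López, López and Ramírez for semidefinite linear complementarity problems asserts solvability for $\mathbf G^\#$-transformations when the constant term lies in the dual of the homogeneous solution cone, and compactness of the solution set when it lies in the interior of that dual. We show that both parts are false in every order $n\ge2$, so no proof at full strength exists. We then give a short proof of the second part for García transformations under any one of four additional hypotheses: copositivity near the homogeneous solution cone, or the $\#$-property together with polyhedrality of the underlying cone, a growth bound, or an algebraic nondegeneracy condition. The growth bound cannot be relaxed from $o$ to $O$. Among proper cones, the first part holds exactly for the polyhedral ones.

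**Key words:** Semidefinite linear complementarity problems, García transformations, asymptotic analysis, counterexamples.

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $S^n_+$ be its positive semidefinite cone. The data of a *semidefinite linear complementarity problem* are a linear map $L:S^n\to S^n$ and a matrix $Q\in S^n$. One seeks $X$ with

$$X\in S^n_+,\qquad L(X)+Q\in S^n_+,\qquad \langle L(X)+Q,X\rangle=0. \tag{SDLCP}$$

We write $\mathcal S(L,S^n_+,Q)$ for the solution set, $\mathcal C=\mathcal S(L,S^n_+,0)$ for the *kernel*, and $\mathcal C^+$ for the dual cone of $\mathcal C$. For a positive definite $D$, the class $\mathbf G^\#(D)$ consists of the maps $L$ such that $\mathcal S(L,S^n_+,D)=\{0\}$ and $(L+L^\top)(V)\in S^n_+$ for all $V\in\mathcal C$. The main existence result of López, López and Ramírez reads as follows.

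**Statement 1.1** ([11, Theorem 5.1]). *Let $L\in\mathbf G^\#(D)$.*

- **(a):** *If $Q\in\mathcal C^+$, then $\mathcal S(L,S^n_+,Q)$ is nonempty.*
- **(b):** *If $Q\in\operatorname{int}\mathcal C^+$, then $\mathcal S(L,S^n_+,Q)$ is nonempty and compact.*

**This statement is false, so it has no proof, simpler or otherwise.** Take

$$L\begin{pmatrix}x&y\\y&z\end{pmatrix}=\begin{pmatrix}0&-z\\-z&y\end{pmatrix},\qquad Q_q=\begin{pmatrix}1&0\\0&q\end{pmatrix}. \tag{1.1}$$

Then $L\in\mathbf G^\#(I)$ and every $Q_q$ lies in $\operatorname{int}\mathcal C^+$. Yet the solution set is empty for $q<0$ and unbounded for $q=0$. The verification is one $2\times2$ matrix product (Theorem 5.1).

Our second aim is a short proof of a correct version (Theorem 5.3). It needs one of the additional hypotheses (H1)–(H4) of Section 4, which are sufficient but are not claimed to be necessary. The proof rests on the Hartman–Stampacchia theorem and two short lemmas. It uses no spectral decomposition, no degree theory and no result of [11].

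Several cases of the corrected theorem are known. On the nonnegative orthant, Statement 1.1 is true and is due to Gowda and Pang [5]; see also Flores-Bazán and López [3]. The case $\mathcal C=\{0\}$ is Karamardian's theorem [10]. For copositive maps, part (b) is known in much greater generality; see Gowda and Sossa [7] and Hieu [9, Theorem 4.1]. The failure of part (a) on nonpolyhedral cones is essentially contained in the work of Gowda and Seidman [6]. The truncation in Section 3 goes back to Eaves [2], and is the one used in [3, 5, 11]. We know of no earlier counterexample to part (b), and no earlier version of part (b) under (H3) or (H4).

Section 2 fixes the notation and quotes two classical theorems. Section 3 shows that, for García transformations, unsolvability produces an unbounded sequence of solutions of related problems. Section 4 constrains the direction of such a sequence. Section 5 contains the counterexamples and the existence results, and locates the error in [11].

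## 2. PRELIMINARIES

### 2.1. Notation and basic facts

Throughout, $E$ is a finite-dimensional Euclidean space and $L:E\to E$ is linear. The set $K\subseteq E$ is a *proper cone*: closed, convex, pointed and with nonempty interior. For $A\subseteq E$ put $A^+=\{Y:\langle Y,X\rangle\ge0\ \forall X\in A\}$. We fix $D\in\operatorname{int}K^+$ and define

$$\mathcal S(L,K,Q)=\{X\in K: L(X)+Q\in K^+,\ \langle L(X)+Q,X\rangle=0\},\qquad \mathcal C=\mathcal S(L,K,0).$$

We write $L\in\mathbf G(D)$ if $\mathcal S(L,K,D)=\{0\}$; these are the García transformations (cf. [4, 11]). We write $L\in\#$ if $(L+L^\top)(\mathcal C)\subseteq K^+$, and we set $\mathbf G^\#(D)=\mathbf G(D)\cap\#$. Finally, $E_{ij}$ denotes a matrix unit.

The following elementary facts will be used freely.

- **(a):** $\mathcal S(L,K,tQ)=t\,\mathcal S(L,K,Q)$ for $t>0$.
- **(b):** The graph of $Q\mapsto\mathcal S(L,K,Q)$ is closed. In particular, $\mathcal C$ is a closed cone.
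- **(c):** $\operatorname{int}\mathcal C^+=\{Q:\langle Q,V\rangle>0\ \ \forall V\in\mathcal C\setminus\{0\}\}$. This set is convex and contains $D$.
- **(d):** For $X,Y\in S^n_+$, one has $\langle X,Y\rangle=0$ if and only if $XY=0$.

### 2.2. Two classical theorems

**Theorem 2.1** (Hartman–Stampacchia [8]). *If $\Omega\subseteq E$ is nonempty, compact and convex, and $F:\Omega\to E$ is continuous, then some $\bar X\in\Omega$ satisfies $\langle F(\bar X),X-\bar X\rangle\ge0$ for all $X\in\Omega$.*

The next theorem is needed only for Corollary 5.4.

**Theorem 2.2** (Mirkil [12]). *If a closed convex cone in $E$ is not polyhedral, then its image under some orthogonal projection is not closed.*

## 3. ASYMPTOTIC ANALYSIS

**Definition 3.1.** An *escaping sequence with limit $(\bar Q,V)$* is a sequence of pairs $(Q^k,X^k)$ such that

$$X^k\in\mathcal S(L,K,Q^k),\qquad Q^k\to\bar Q,\qquad \|X^k\|\to\infty,\qquad X^k/\|X^k\|\to V.$$

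For such a sequence, facts (a) and (b) give $V\in\mathcal C\setminus\{0\}$. Dividing $\langle L(X^k)+Q^k,X^k\rangle=0$ by $\|X^k\|$ gives

$$\langle\bar Q,V\rangle=-\lim_k\frac{\langle L(X^k),X^k\rangle}{\|X^k\|}. \tag{3.1}$$

**Lemma 3.2.** *Let $L\in\mathbf G(D)$. If $\mathcal S(L,K,Q)=\emptyset$, then there is an escaping sequence whose limit $(\bar Q,V)$ has $\bar Q$ on the segment $[Q,D]$.*

*Proof.* Apply Theorem 2.1 to $L(\cdot)+Q$ on $\{X\in K:\langle D,X\rangle\le k\}$, and let $X^k$ be the resulting point. Put

$$F^k=L(X^k)+Q,\qquad \theta_k=-\langle F^k,X^k\rangle/k,\qquad Y^k=F^k+\theta_kD.$$

Testing with $X=0$ gives $\theta_k\ge0$. If $X\in K$ and $\langle D,X\rangle=k$, then $\langle Y^k,X\rangle=\langle F^k,X-X^k\rangle\ge0$. Hence $Y^k\in K^+$, and

$$0\le\langle Y^k,X^k\rangle=\theta_k\big(\langle D,X^k\rangle-k\big)\le0.$$

Thus $X^k\in\mathcal S(L,K,Q+\theta_kD)$. Since $\mathcal S(L,K,Q)$ is empty, $\theta_k>0$, and so $\langle D,X^k\rangle=k$.

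Along a subsequence, $X^k/k\to W\ne0$ and $\theta_k/k\to\tau:=-\langle L(W),W\rangle\ge0$. Then $W\in\mathcal S(L,K,\tau D)$, so $L\in\mathbf G(D)$ forces $\tau=0$. Now

$$Z^k:=\frac{X^k}{1+\theta_k}\in\mathcal S(L,K,Q^k),\qquad Q^k:=\frac{Q+\theta_kD}{1+\theta_k}\in[Q,D],$$

and $\langle D,Z^k\rangle=k/(1+\theta_k)\to\infty$. A subsequence of $(Q^k,Z^k)$ is therefore escaping. $\square$

## 4. GARCÍA AND #-LINEAR TRANSFORMATIONS

We consider four alternative hypotheses.

- **(H1):** $\langle L(X),X\rangle\ge0$ for all $X\in K$ in some neighborhood of $\mathcal C\setminus\{0\}$.
- **(H2):** $L\in\#$ and $K$ is polyhedral.
- **(H3):** $L\in\#$ and $\operatorname{dist}(X^k,\mathcal C)^2=o(\|X^k\|)$ along every escaping sequence.
- **(H4):** $L\in\#$, $K=S^n_+$, and for each $V\in\mathcal C\setminus\{0\}$ the only solutions $H\in S^n$ of $H\,L(V)+V\,L(H)=0$ are the multiples of $V$.

The equation in (H4) is the linearization of $X\,L(X)=0$ at $V$. Nonsingularity conditions of this kind are familiar in semidefinite programming; see [1].

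**Remark 4.1.** Hypothesis (H1) holds when $\mathcal C=\{0\}$. It also holds when $L$ is *copositive*, that is, when $\langle L(X),X\rangle\ge0$ on $K$. This includes monotone and skew-symmetric maps.

It also includes every self-adjoint $L\in\mathbf G(D)$. Indeed, suppose that $\langle L(X),X\rangle$ has a negative minimum $-\tau$ on $\{X\in K:\langle D,X\rangle=1\}$, attained at $W$. The first-order optimality condition then gives $W\in\mathcal S(L,K,\tau D)=\{0\}$, a contradiction.

**Lemma 4.2.** *Under any one of (H1)–(H4), the limit $(\bar Q,V)$ of every escaping sequence satisfies $\langle\bar Q,V\rangle\le0$. In particular, $\bar Q\notin\operatorname{int}\mathcal C^+$.*

*Proof.* Let $(Q^k,X^k)$ be the sequence, and put $Y^k=L(X^k)+Q^k$.

(H1): Since $X^k/\|X^k\|\to V\in\mathcal C\setminus\{0\}$, we have $\langle L(X^k),X^k\rangle\ge0$ for large $k$. Apply (3.1).

(H2): The cone $K$ has finitely many faces, so we may assume that all $X^k$ lie in the relative interior of one face $F$. Each $Y^k$ is nonnegative on $F$ and vanishes at $X^k$, so $Y^k\perp F$. Dividing by $\|X^k\|$ and passing to the limit gives $V\in F$ and $L(V)\perp F$. Therefore

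$$0=\langle Y^k,V\rangle+\langle L(V),X^k\rangle=\langle (L+L^\top)(V),X^k\rangle+\langle Q^k,V\rangle\ge\langle Q^k,V\rangle .$$

Let $k\to\infty$.

(H3): For $X\in K$ and $U\in\mathcal C$ we have $\langle L(U),U\rangle=0$, and hence

$$\langle L(X),X\rangle=\langle(L+L^\top)(U),X\rangle+\langle L(X-U),X-U\rangle\ge-\|L\|\,\|X-U\|^2 .$$

Thus $\langle L(X^k),X^k\rangle\ge-\|L\|\operatorname{dist}(X^k,\mathcal C)^2=-o(\|X^k\|)$. Apply (3.1).

(H4): Write $X^k=s_kV+H^k$ with $H^k\perp V$. Then $s_k\to\infty$ and $\|H^k\|/s_k\to0$. Expanding $X^kY^k=0$ and using $V\,L(V)=0$, we get

$$H^kL(V)+V\,L(H^k)=-VQ^k-\frac{H^k}{s_k}\big(L(H^k)+Q^k\big).$$

The linear map $H\mapsto H\,L(V)+V\,L(H)$ is injective on $V^\perp$. So the left side has norm at least $c\|H^k\|$, for some $c>0$ independent of $k$. The right side has norm at most $O(1)+o(1)\|H^k\|$. Hence $H^k$ is bounded, and so is $\operatorname{dist}(X^k,\mathcal C)$. Thus (H3) holds. $\square$

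## 5. MAIN RESULTS

### 5.1. Counterexamples

The next theorem refutes part (a) of Statement 1.1 and both conclusions of part (b). Its proof does not use Sections 3 and 4.

**Theorem 5.1.** *For every $n\ge2$ there exist $L\in\mathbf G^\#(I_n)$ and $Q,Q'\in\operatorname{int}\mathcal C^+$ such that:*

- **(a):** *$\mathcal S(L,S^n_+,Q)=\emptyset$, although $L(X)+Q$ is positive definite for some $X\in S^n_+$;*
- **(b):** *$\mathcal S(L,S^n_+,Q')$ is unbounded;*
- **(c):** *$L(V)=L^\top(V)=0$ for all $V\in\mathcal C$.*

*Proof.* First let $n=2$, take $L$ and $Q_q$ from (1.1), and write $X=\begin{pmatrix}x&y\\y&z\end{pmatrix}$.

If $X$ and $L(X)$ are positive semidefinite, then $L(X)_{11}=0$ forces $z=0$, and then $y=0$. Since $L(E_{11})=0$, it follows that $\mathcal C=\mathbb R_+E_{11}$. Also $L^\top(E_{11})=0$, because $\langle L(X),E_{11}\rangle=0$ for all $X$. This proves (c), and hence $L\in\#$. As $\langle Q_q,E_{11}\rangle=1$, every $Q_q$ lies in $\operatorname{int}\mathcal C^+$.

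Next,

$$X\big(L(X)+Q_q\big)=\begin{pmatrix}x&y\\y&z\end{pmatrix}\begin{pmatrix}1&-z\\-z&y+q\end{pmatrix}=\begin{pmatrix}x-yz&\ y^2-xz+qy\\y-z^2&qz\end{pmatrix}.$$

This product vanishes exactly when $y=z^2$, $x=z^3$ and $qz=0$. So for $q\ne0$ the only candidate solution is $X=0$. We take three values of $q$.

- For $q=1$ we get $\mathcal S(L,S^2_+,I)=\{0\}$. Hence $L\in\mathbf G^\#(I)$.
- For $q=-1$ the candidate $X=0$ is not a solution, since $Q_{-1}\notin S^2_+$. On the other hand, $(x,y,z)=(9,3,1)$ gives $X\in S^2_+$ with $L(X)+Q_{-1}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$ positive definite. This proves (a).
- For $q=0$ and any $z\ge0$, both $X=z\begin{pmatrix}z^2&z\\z&1\end{pmatrix}$ and $L(X)+Q_0=\begin{pmatrix}1&-z\\-z&z^2\end{pmatrix}$ are positive semidefinite, and their product is zero. This proves (b).

For $n>2$, let $X'$ and $X''$ be the diagonal blocks of $X$ of orders $2$ and $n-2$, and put $L_n(X)=L(X')\oplus X''$. For $R\in S^2$ and $\tau\ge0$, a solution with constant term $R\oplus\tau I$ satisfies

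$$0=\langle L(X')+R,X'\rangle+\|X''\|^2+\tau\operatorname{tr}X''.$$

All three terms are nonnegative. So $X''=0$, and the off-diagonal block of $X$ vanishes too. Hence $\mathcal S(L_n,S^n_+,R\oplus\tau I)=\mathcal S(L,S^2_+,R)\oplus0$. Since $L_n^\top(X)=L^\top(X')\oplus X''$, all the assertions carry over to $L_n$, $Q_{-1}\oplus I$ and $Q_0\oplus I$. $\square$

By (c), Statement 1.1 cannot be repaired by requiring $L(V)$ and $L^\top(V)$ to satisfy further homogeneous linear equations or weak inequalities on the kernel.

**Remark 5.2.** (1) The argument of [11] fails at its Lemma 3.4(c). That item asserts $\langle Y^{k},Z\rangle=0$, along a subsequence, for every $Z\in S^n_+$ whose ordered eigenvalue vector is supported in a certain index set. It is applied with $Z=V$. But the support condition restricts only the rank of $Z$, not its range. For (1.1) with $q=-1$ and $D=I$, the limit direction is $V=E_{11}$, whereas $\langle Y^k,V\rangle=1+\theta_k>0$ for all $k$.

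(2) The case $q=0$ also refutes [11, Proposition 4.11(a)]. There $E_{11}$ is an asymptotic direction of the solution set, and $\langle Q_0,E_{11}\rangle>0$.

(3) Feasibility does not imply solvability for pseudomonotone maps, contrary to [11, Theorem 5.6]. Take the monotone map $L(X)=\begin{pmatrix}x&y\\y&0\end{pmatrix}$ of [11, Example 5.12], and $Q=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$. The feasible matrices are the $X\in S^2_+$ with $y=1$. Each of them has $\langle L(X)+Q,X\rangle=x^2>0$.

### 5.2. Existence results

We now prove the corrected form of Statement 1.1.

**Theorem 5.3.** *Let $K$ be a proper cone, let $L\in\mathbf G(D)$, and assume one of (H1)–(H4).*

- **(a):** *If $Q\in\mathcal C^+$, then $\mathcal S(L,K,Q+\varepsilon D)\ne\emptyset$ for all $\varepsilon>0$. If in addition the set $\mathcal R=\{R:\mathcal S(L,K,R)\ne\emptyset\}$ is closed, then $\mathcal S(L,K,Q)\neq\emptyset$. The set $\mathcal R$ is closed whenever $K$ is polyhedral.*
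- **(b):** *If $Q\in\operatorname{int}\mathcal C^+$, then $\mathcal S(L,K,Q)$ is nonempty and compact. These sets are uniformly bounded as $Q$ ranges over a compact subset of $\operatorname{int}\mathcal C^+$.*

*Proof.* (b): By Lemma 4.2, no escaping sequence has $\bar Q\in\operatorname{int}\mathcal C^+$. This gives the uniform bound, and hence compactness, since solution sets are closed. As $[Q,D]\subseteq\operatorname{int}\mathcal C^+$, Lemma 3.2 gives nonemptiness.

(a): We have $Q+\varepsilon D\in\operatorname{int}\mathcal C^+$. So (b) gives $Q+\varepsilon D\in\mathcal R$, and $Q$ lies in the closure of $\mathcal R$. If $K$ is polyhedral, then $\mathcal R$ is the union of the polyhedral cones $(K^+\cap F^\perp)-L(F)$ over the finitely many faces $F$ of $K$. It is therefore closed. $\square$

For $K=\mathbb R^n_+$ this recovers the theorem of Gowda and Pang. The next corollary shows that part (a) of Statement 1.1 extends no further than polyhedral cones. Its necessity half is a variant of the characterization of Gowda and Seidman [6].

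**Corollary 5.4.** *For a proper cone $K$ and $D\in\operatorname{int}K^+$, the following are equivalent:*

- **(a):** *$\mathcal S(L,K,Q)\ne\emptyset$ whenever $L\in\mathbf G^\#(D)$ and $Q\in\mathcal S(L,K,0)^+$;*
- **(b):** *$K$ is polyhedral.*

*Proof.* (b)$\Rightarrow$(a): This is Theorem 5.3(a) under (H2).

(a)$\Rightarrow$(b): Suppose that $K$ is not polyhedral. By Theorem 2.2, there are an orthogonal projection $P$ and a point $W\in\overline{P(K)}\setminus P(K)$. Take $L=P$ and $Q=-W$.

Any $V\in\mathcal S(P,K,\tau D)$ satisfies $\|PV\|^2+\tau\langle D,V\rangle=0$. With $\tau=1$ this gives $P\in\mathbf G(D)$. With $\tau=0$ it gives $\mathcal C\subseteq\ker P$, so $P\in\#$ and $Q\in\mathcal C^+$.

By (a), there is a solution $X$. Since $PX-W$ lies in the range of $P$, we have $\langle PX-W,PZ-PX\rangle\ge0$ for all $Z\in K$. Letting $PZ\to W$ gives $PX=W$, a contradiction. $\square$

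Finally, one family of maps shows that Theorem 5.3 reaches beyond copositivity on $S^2_+$, and that the growth rate in (H3) is sharp.

**Example 5.5.** For $\tfrac12<\beta\le1$, let

$$L_\beta\begin{pmatrix}x&y\\y&z\end{pmatrix}=\begin{pmatrix}0&-\beta y\\-\beta y&x+z\end{pmatrix}.$$

A kernel element has $y=0$ and $z(x+z)=0$, so $\mathcal C=\mathbb R_+E_{11}$. Moreover, $(L_\beta+L_\beta^\top)(E_{11})=E_{22}$, so $L_\beta\in\#$.

Let $X\in\mathcal S(L_\beta,S^2_+,I)$. The $(1,2)$ entry of $X(L_\beta(X)+I)=0$ reads $y\big((1-\beta)x+z+1\big)=0$, so $y=0$. The trace then gives $x+z(x+z+1)=0$, so $X=0$. Hence $L_\beta\in\mathbf G^\#(I)$.

Hypothesis (H1) fails. Indeed, at $(x,y,z)=(1,t,t^2)$ we have $\langle L_\beta(X),X\rangle=t^2(1-2\beta+t^2)$, which is negative for small $t\ne0$.

(1) Let $\beta<1$. For $V=E_{11}$ and $H$ with entries $x,y,z$,

$$H\,L_\beta(V)+V\,L_\beta(H)=\begin{pmatrix}0&(1-\beta)y\\0&z\end{pmatrix}.$$

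So (H4) holds. By Theorem 5.3, the solution set is nonempty and compact for every $Q$ with $Q_{11}>0$.

(2) Let $\beta=1$. Then both conclusions fail.

- For $Q=\operatorname{Diag}(1,-1)$, the matrix with $(x,y,z)=(t^2,t,1)$ is a solution for every $t\in\mathbb R$.
- For $Q=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, the off-diagonal entries of $X(L_1(X)+Q)$ add up to $x+z$. This forces $X=0$, which is not a solution.

Nevertheless, $L_1$ satisfies (H3) with $O$ in place of $o$. Along an escaping sequence we have $V=E_{11}$, so $x_k\to\infty$. Subtracting the diagonal entries of $X^k(L_1(X^k)+Q^k)=0$ gives

$$z_k(x_k+z_k+Q^k_{22})=x_kQ^k_{11}.$$

Hence $z_k$ is bounded, and

$$\operatorname{dist}(X^k,\mathcal C)^2=2y_k^2+z_k^2\le2x_kz_k+z_k^2=O(\|X^k\|).$$
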